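# A Strongly Polynomial Network Simplex Method with Look-Ahead for the Maximum Balanced Flow Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** In the maximum balanced flow problem, the flow on each arc is limited both by a capacity and by an affine function of the total flow value. W. Cui gave a primal network simplex method for this problem and proved that it is finite. We give a rule for choosing the entering arcs under which the method, with ties broken lexicographically, stops after $O(mn^{10}\log(2+m/n))$ pivots on a network with $n$ vertices and $m$ arcs. The bound counts degenerate pivots, and it holds for arbitrary nonnegative real balancing rates and every strongly feasible initial basis. The rule is deterministic and runs in strongly polynomial time; it looks ahead by means of auxiliary maximum flow computations. We also show that the same bound holds for the diameter of the polytope of balanced flows.

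## 1. Introduction

The maximum balanced flow problem asks for a largest source-to-sink flow in which no arc carries more than a prescribed share of the total. It goes back to M. Minoux [15], whose motivation was the reliability of communication networks. It can be solved in strongly polynomial time by repeated maximum flow computations, using the parametric search of N. Megiddo [14] or Newton's method as analyzed by T. Radzik [17]. U. Zimmermann [20] studied a dual method and showed that the integral version is NP-hard.

Much less is known about the simplex method. W. Cui [3] developed a primal network simplex method for the problem. His main theorem, obtained by extending the strongly feasible bases of W. H. Cunningham [4], is that a lexicographic choice of the leaving arc makes the method finite. The entering arc is left arbitrary, and no polynomial bound is given.

Polynomial primal pivot rules were later found by D. Goldfarb and J. Hao [8] for maximum flows and by J. B. Orlin [16] for minimum cost flows. They do not cover balanced flows, because the flow value contributes to the constraint matrix a column of arbitrary real numbers. The same column puts the problem outside the diameter bound of M. Dyer and A. Frieze [5] for totally unimodular matrices, and outside that of S. Borgwardt, W. Grewe and J. Lee [2] for appending a unit column. To our knowledge, even the existence of edge paths of polynomial length was open. The best bounds in terms of $n$ and $m$ that we know of are the quasi-polynomial ones for general polyhedra, which originate with G. Kalai [10] and G. Kalai and D. J. Kleitman [11].

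The purpose of this paper is to replace finiteness by a strongly polynomial bound. We choose the entering arcs in Cui's method so that $O(mn^{10}\log(2+m/n))$ pivots suffice (Theorem 4.1). Like the procedures of K. Kukharenko and L. Sanità [12] and L. Sanità [18] for other linear programs, our rule uses a target computed in advance. Thus the result concerns the simplex method; it does not improve on the running times of the non-simplex algorithms.

We start from a parametric minimum cost path in the sense of S. Gass and T. Saaty [7]. Such paths can be exponentially long, as N. Zadeh [19] showed, and we shorten ours by shortcuts inside faces. Recursion on faces is familiar from D. G. Larman [13] and from [11]. We locate the shortcuts by Megiddo's technique, and we use the counting argument of S. M. Johnson [9] on intersections of sets. The main new ingredient is a weight on pairs of bases which a shortcut can always decrease. It rests on the following observation: if the arcs which are not fixed contain only $k$ independent circuits, then at most $6k$ constraints matter at any one flow value.

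Sections 2 and 3 describe the problem and the algorithm, and Section 4 bounds the number of pivots. In Section 5 we deduce a polynomial bound on the diameter of the balanced flow polytope.

## 2. The Maximum Balanced Flow Problem

Let $G=(V,A)$ be a connected directed graph with $n$ vertices, $m$ arcs, a source $s$ and a sink $t\ne s$. Let $D$ be its incidence matrix, so that $(D\varphi)(v)$ is the net flow out of $v$, and let $\chi_v$ be the unit vector of $v$. Each arc $a$ has a capacity $c(a)>0$, a balancing rate $\alpha(a)\ge0$ and a constant $\beta(a)\ge0$. The problem is:

$$(P)\qquad\text{Maximize } z\ge 0\quad\text{subject to}$$

$$D\varphi=z(\chi_s-\chi_t),\tag{2.1}$$

$$0\le\varphi(a)\le c(a)\qquad(a\in A),\tag{2.2}$$

$$\varphi(a)\le\alpha(a)z+\beta(a)\qquad(a\in A).\tag{2.3}$$

Its optimal value is denoted by $z^*$. If $\alpha(a)=0$, we regard (2.3) as absorbed into the capacity and omit it. Arcs of zero capacity are deleted beforehand. If $\alpha(a)>0$, we call
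$$z^\alpha(a)=(c(a)-\beta(a))/\alpha(a)$$
the *break value* of $a$.

The inequalities (2.2) and (2.3) are called *bounds*. An arc $a$ has a *lower bound*, a *capacity bound* and, if $\alpha(a)>0$, a *balancing bound*. Their slacks are, respectively,
$$\varphi(a),\qquad c(a)-\varphi(a),\qquad \alpha(a)z+\beta(a)-\varphi(a).$$
We write $\sigma_e(\varphi,z)$ for the slack of a bound $e$, and call $e$ *tight* if its slack is zero.

We express lexicographic tie-breaking by a perturbation. Let $\delta(v)$ $(v\ne t)$ be linearly independent real polynomials in $\varepsilon$, of degree less than $n$ and without constant terms. We replace (2.1) by
$$(D\varphi)(v)=z\chi_s(v)-\delta(v)\qquad(v\ne t).\tag{2.4}$$
The rule of [3] corresponds to
$$\delta(v_i)=\varepsilon^i,\qquad\text{where } V=\{v_1,\dots,v_n\},\ v_1=s,\ v_n=t.\tag{2.5}$$
Other choices of $\delta$ are needed only in Section 5.

A pair $(\varphi,z)$ satisfying (2.4) is a *solution*. It is *feasible* if $z\ge0$ and all slacks are nonnegative. We take $\varepsilon>0$ so small that each of the finitely many nonzero polynomials compared with zero below has the sign of its lowest nonzero coefficient. In computations $\varepsilon$ remains a symbol, and coefficient vectors are compared lexicographically.

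## 3. Algorithm for the Maximum Balanced Flow Problem

### 3.1 Basis structure

This subsection restates the method of [3] in the form that we need.

A *basis structure* is a set $X$ of bounds consisting of exactly one bound of each arc outside a spanning tree $T_X$. For each $z$ there is a unique solution $(\varphi_X(z),z)$ in which all bounds of $X$ are tight, and $\varphi_X(z)$ is affine in $z$. The values of $z$ for which this solution is feasible form a compact interval $I(X)$, possibly empty. We call $X$ *strongly feasible* if $I(X)$ has positive length. In that case we write $I(X)=[\underline z(X),\bar z(X)]$ and denote its midpoint by $\mu(X)$.

For solving $(P)$ we may assume that every vertex is reachable from $s$. Then a strongly feasible basis structure for (2.5) is obtained by taking a spanning tree directed away from $s$ and the lower bounds of all other arcs. Indeed, at $z=\varepsilon+\dots+\varepsilon^n$ each tree arc carries a positive flow of size $O(\varepsilon^2)$, so every bound outside the basis structure has positive slack.

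For $e\in X$, let $g_e$ be the unit circulation around the fundamental circuit of the arc of $e$, oriented so as to increase $\sigma_e$. Every solution satisfies
$$\varphi=\varphi_X(z)+\sum_{e\in X}\sigma_e(\varphi,z)\,g_e.\tag{3.1}$$

**Lemma 3.1.** Let $X$ be strongly feasible.

(i) If $z$ is interior to $I(X)$, the tight bounds of $(\varphi_X(z),z)$ are exactly those of $X$.

(ii) The additional bounds which are tight at $\bar z(X)$ have slacks strictly decreasing in $z$ along $\varphi_X$. They consist either of (a) a single bound of a tree arc, or of (b) capacity bounds of arcs whose balancing bounds belong to $X$.

*Proof:* Consider the affine function $\sigma_f(\varphi_X(z),z)$ for a bound $f\notin X$ of an arc $a$. If $a\in T_X$, it has the form $\eta z+\xi\pm\delta(S_a)$. Here $\eta$ and $\xi$ do not depend on $\varepsilon$, the set $S_a$ is the component of $T_X-a$ not containing $t$, and $\delta(S_a)=\sum_{v\in S_a}\delta(v)$. If $a\notin T_X$, it is one of
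$$c(a),\qquad \alpha(a)z+\beta(a),\qquad \pm(c(a)-\alpha(a)z-\beta(a)),\tag{3.2}$$
where $\alpha(a)>0$ except possibly in the first case. None of these functions vanishes identically, and all are nonnegative on $I(X)$. This gives (i) and the first assertion of (ii).

For a tree arc $a$, a root of the function is a polynomial in $\varepsilon$ whose nonconstant part is a nonzero multiple of $\delta(S_a)$. The polynomials $\delta(S_a)$ are nonzero and pairwise nonproportional, while the roots of (3.2) are constants. Hence the additional tight bounds lie either all on one tree arc or all on nontree arcs.

Two bounds of one arc can be tight at a positive $z$ only if $z$ is its break value, which is a constant. So the first case gives (a). The only decreasing function in (3.2) is $c(a)-\alpha(a)z-\beta(a)$, so the second case gives (b). □

In case (b), a *switch* replaces the balancing bounds concerned by the corresponding capacity bounds. In case (a), let $f$ be the additional tight bound. By (3.1), every solution satisfies
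$$\sigma_f(\varphi,z)=\sigma_f(\varphi_X(z),z)+\sum_{e\in X}\tau_e\,\sigma_e(\varphi,z),\qquad \tau_e\in\{0,1,-1\}.\tag{3.3}$$
A bound $e\in X$ is *eligible* if $\tau_e=1$. A *pivot* replaces $X$ by $X-e+f$ for an eligible $e$; the arc of $e$ enters the tree and the arc of $f$ leaves it. If no bound is eligible in case (a), we call $X$ *terminal*. A *move* is a switch or a pivot.

**Lemma 3.2.** A move from a strongly feasible $X$ gives a strongly feasible $Y$ with $\underline z(Y)=\bar z(X)$, and $\varphi_X$ and $\varphi_Y$ agree at this value. If $X$ is terminal, then putting $\varepsilon=0$ in $(\varphi_X(\bar z(X)),\bar z(X))$ gives an optimal solution of $(P)$.

*Proof:* All bounds of $Y$ are tight in $\varphi_X(\bar z(X))$, so the two flows agree there. It remains to see that the tight bounds outside $Y$, which are those of $X-Y$, have strictly increasing slacks along $\varphi_Y$. After a switch these slacks are $\alpha(a)z+\beta(a)-c(a)$. After a pivot, (3.3) gives $\sigma_e(\varphi_Y(z),z)=-\sigma_f(\varphi_X(z),z)$. This proves the first assertion.

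Let $X$ be terminal. The stated solution is feasible for $(P)$ by continuity. Equation (3.3) also holds for $\varepsilon=0$, with the same $\tau_e\le0$ and the same negative slope of $\sigma_f(\varphi_X(z),z)$. It shows that every feasible solution of $(P)$ has $\sigma_f(\varphi_X(z),z)\ge0$, that is, $z\le\bar z(X)|_{\varepsilon=0}$. □

With (2.5), the coefficient vectors of the roots of the decreasing slacks on tree arcs are the vectors compared in the leaving rule of Cui's algorithm SSA. The eligible bounds correspond to his set $E_q$, a pivot to his Step 3, and a switch to his Step 2.

Our formulation differs from his in two details. The perturbation also decides ties between a switch and a pivot, and simultaneous switches are made together. An arc can be switched only at its break value, hence at most once, so counting the switches separately adds at most $m$ moves. Pivots which are degenerate for $\varepsilon=0$ are counted as moves like all others.

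### 3.2 Guide sequences

Fix a strongly feasible initial basis structure $X_0$. Number the arcs $a_1,\dots,a_m$ so that those of $T_{X_0}$ come last. Define an auxiliary cost by $w(a_i)=-2^{m-i}$ if $X_0$ contains the capacity bound or the balancing bound of $a_i$, and by $w(a_i)=2^{m-i}$ otherwise.

For a basis structure $X$ and $e\in X$, put $r_X(e)=w\cdot g_e$. The sign of the cost of a circuit is decided by its arc of least index. Hence $r_X(e)\ne0$ always, and $r_{X_0}(e)>0$ for all $e\in X_0$. By (3.1), every solution satisfies
$$w\cdot\varphi=w\cdot\varphi_X(z)+\sum_{e\in X}r_X(e)\,\sigma_e(\varphi,z).\tag{3.4}$$

For a subset $W$ of a basis structure, let $F(W,z)$ be the set of $\varphi$ such that $(\varphi,z)$ is feasible and all bounds of $W$ are tight. Define
$$\Gamma(W)=\{X\mid X\text{ is strongly feasible},\ W\subseteq X,\ r_X(e)>0\ \ (e\in X-W)\}.$$
We order this set by $\mu$, writing $X\prec Y$ if $\mu(X)<\mu(Y)$, and call it the *guide sequence* of $W$. We have $X_0\in\Gamma(\emptyset)$, and
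$$X\in\Gamma(W),\quad W\subseteq W'\subseteq X\quad\Longrightarrow\quad X\in\Gamma(W').\tag{3.5}$$

**Lemma 3.3.** Suppose that $\Gamma(W)\neq\emptyset$.

(i) For $X\in\Gamma(W)$ and $z\in I(X)$, the flow $\varphi_X(z)$ is the unique member of $F(W,z)$ of minimum cost.

(ii) Each member of $\Gamma(W)$ after the first is obtained from its predecessor by a move. If $X$ is the last member, then $F(W,z)=\emptyset$ for $z>\bar z(X)$.

(iii) The last member of $\Gamma(\emptyset)$ is terminal.

*Proof:* Assertion (i) follows from (3.4). Together with Lemma 3.1(i), it shows that the intervals of distinct members have disjoint interiors. For (ii) it therefore suffices to show the following: if $X\in\Gamma(W)$ and $F(W,z')\neq\emptyset$ for some $z'>\bar z(X)$, then some move from $X$ leads to a member of $\Gamma(W)$.

In case (b), the switched arcs have break value $\bar z(X)$. Their balancing bounds cannot be tight in a feasible solution at $z'$, so they are not in $W$. The switch leaves the circulations $g_e$ unchanged, and thus stays in $\Gamma(W)$.

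In case (a), apply (3.3) to a member of $F(W,z')$. Since $\sigma_f(\varphi_X(z'),z')<0$, some bound in $X-W$ is eligible. Choose such a bound $e$ with the least $r_X(e)$, and let $Y=X-e+f$. Eliminating $\sigma_e$ from (3.4) by (3.3), we get
$$r_Y(f)=r_X(e),\qquad r_Y(d)=r_X(d)-\tau_d\,r_X(e)\quad(d\in X-e).$$
These numbers are nonnegative on $Y-W$, and they are nonzero. Hence $Y\in\Gamma(W)$.

Finally, a move from the last member $X$ of $\Gamma(\emptyset)$ would give a feasible solution with $z>\bar z(X)$, contrary to (ii). This proves (iii). □

We denote by $C^+$ the successor of $C$ in the guide sequence under consideration. A guide sequence may be very long, but it can be searched without being listed. In the next lemma the test $\Pi$ need not be monotone.

**Lemma 3.4.** (i) Let $X\prec Y$ in $\Gamma(W)$. Let $\Pi$ be a test on the members from $X$ to $Y$ which is true at $X$ and false at $Y$. With a number of operations and evaluations of $\Pi$ polynomial in $m$, we can find $C\in\Gamma(W)$ such that $X\preceq C\prec Y$, $\Pi(C)$ is true and $\Pi(C^+)$ is false.

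(ii) The last member of $\Gamma(\emptyset)$ can be found with a number of operations polynomial in $m$.

*Proof:* We use the simulation technique of [14]. Consider the following procedure for a given $z>0$.

First find a member of $F(W,z)$ by a maximum flow computation, or report that there is none. Then, for $i=1,\dots,m$, minimize $w(a_i)\varphi(a_i)$ over $F(W,z)$ while keeping the flows on $a_1,\dots,a_{i-1}$ fixed. Each minimization takes at most one maximum flow computation in a residual network. Finally, output the set of tight bounds.

The resulting flow has no residual circuit of negative cost among the arcs not fixed by $W$, because such a circuit would improve its arc of least index. So it has minimum cost. By Lemmas 3.1(i) and 3.3(i), the output is $C$ whenever $z$ is interior to $I(C)$ for some $C\in\Gamma(W)$.

With the algorithm of J. Edmonds and R. M. Karp [6], the procedure makes polynomially many additions, subtractions and comparisons of affine functions of $z$. We can *probe* a value $\zeta$, that is, run the procedure for $z$ slightly larger than $\zeta$, by comparing first the values at $\zeta$ and then the slopes.

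For (i), maintain $X'\prec Y'$ with $\Pi(X')$ true and $\Pi(Y')$ false, beginning with $X$ and $Y$. Let $J$ be the open interval $(\bar z(X'),\underline z(Y'))$. As soon as $J$ is empty, $X'$ and $Y'$ are consecutive and we stop.

Simulate the procedure for an indeterminate $z\in J$. If the outcome of a comparison is not constant on $J$, the two functions compared agree at a single point $\zeta\in J$. Probing $\zeta$ gives $C$ with $X'\prec C\prec Y'$ and $\zeta\in I(C)$. Replace $X'$ or $Y'$ by $C$ according to $\Pi(C)$. The new $J$ excludes $\zeta$, so the comparison is decided.

If the simulation ends with $J\ne\emptyset$, its output is one member $C$ with $J\subseteq I(C)$. One more replacement then makes $J$ empty.

For (ii), use $J=(\bar z(X'),y)$, beginning with $X'=X_0$ and $y=\infty$. A feasible probe replaces $X'$. An infeasible probe at $\zeta$ replaces $y$ by $\zeta$. By convexity, no $z>y$ is feasible. If the simulation ends with $J\ne\emptyset$ and outputs a basis structure, that structure is the last member. In all other cases $X'$ is the last member. □

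We call an application of Lemma 3.4(i) a *search*.

### 3.3 Algorithm

A *link* is a pair $(X,Y)$ with $X\prec Y$ in $\Gamma(X\cap Y)$. By (3.5), any two members $X\prec Y$ of any guide sequence form a link. For a link $(X,Y)$, put $W=X\cap Y$ and define

- $H(X,Y)$: the set of arcs having no bound in $W$;
- $h(X,Y)=|H(X,Y)|$;
- $k(X,Y)=|X-W|=h(X,Y)-n+1$;
- $\kappa(X,Y)$: the number of arcs of $A$ with break value strictly between $\mu(X)$ and $\mu(Y)$.

We omit the arguments when the link is clear. The graph $(V,H)$ contains $T_X$, so it is connected and has $k$ independent circuits.

Call a bound *variable* if some circulation supported in $H$ changes its slack. Two variable bounds are *parallel* if every circulation supported in $H$ changes their slacks by equal amounts. This is an equivalence relation. A variable bound $e$ is *exposed at* $z$ if
$$\sigma_e(\varphi_X(z),z)<\sigma_f(\varphi_X(z),z)\qquad\text{for every }f\ne e\text{ parallel to }e.\tag{3.6}$$
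In (3.6), $\varphi_X(z)$ may be replaced by any solution at $z$ in which $W$ is tight, since the two differ by a circulation supported in $H$.

Let $p(X,Y)$ be the number of bounds exposed at some point of $[\mu(X),\mu(Y)]$, and put
$$\psi(X,Y)=p(X,Y)+23\,k(X,Y),\qquad \Phi(X,Y)=\psi(X,Y)^{11}.\tag{3.7}$$
Parallelism can be tested on the $k$ fundamental circuits, and (3.6) is a system of linear inequalities in the single variable $z$. So $\Phi$ is computable with polynomially many operations. We use the same definitions for $X=Y$; then $h=n-1$ and $k=\kappa=p=\Phi=0$.

A *chain* is a sequence of basis structures in which each consecutive pair is designated either as a move or as a link. Its *weight* is the number of its moves plus the sum of $\Phi$ over its links. Pairs $(X,X)$ which arise in the constructions below are discarded.

To *split* a link $(X,Y)$ by a test $\Pi$ is to search $\Gamma(X\cap Y)$ between $X$ and $Y$, obtaining $C$, and to replace the link by the link $(X,C)$, the move $(C,C^+)$ and the link $(C^+,Y)$.

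The algorithm is as follows.

**Step 0:** Find the last member $X^*$ of $\Gamma(\emptyset)$. Start with the chain consisting of the link $(X_0,X^*)$. Let $\rho$ be the least nonnegative integer with $2^\rho n\ge m$.

**Step 1:** Carry out $\rho$ rounds. In each round, split every current link $(X,Y)$ with $\kappa(X,Y)>0$ by the test $\kappa(X,C)\le\kappa(X,Y)/2$.

**Step 2:** While some link $(X,Y)$ has $h(X,Y)>5n$, split it by the test $h(X,C)\le5n$.

**Step 3:** While the chain contains a link $(X,Y)$, replace it by the chain REFINE$(X,Y)$.

**Step 4:** Perform the moves of the chain, put $\varepsilon=0$ in the final solution, and stop.

The procedure REFINE$(X,Y)$ works in $\Gamma(X\cap Y)$ and uses the constant $M=2000$.

**Step R0:** Put $\Delta=\lfloor\Phi(X,Y)/M\rfloor$, $C_0=X$ and $i=1$. Let $K_0$ be the chain consisting of $X$ alone.

**Step R1:** For $C_{i-1}\preceq C\preceq Y$, let $\Pi_i(C)$ be the statement
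$$\Phi(C_j,C)<(i-j)\Delta\qquad\text{for some } j\in\{0,\dots,i-1\}.\tag{3.8}$$
If $\Pi_i(Y)$ holds with an index $j$, return $K_j$ followed by the link $(C_j,Y)$.

**Step R2:** Otherwise search between $C_{i-1}$ and $Y$ for $C$ such that $\Pi_i(C)$ holds, say with index $j$, and $\Pi_i(C^+)$ fails. Put $C_i=C^+$. Let $K_i$ be $K_j$ followed by the link $(C_j,C)$ and the move $(C,C_i)$. Increase $i$ by one and go to Step R1.

The search in Step R2 is legitimate: $\Delta\ge1$ and $\Phi(C_{i-1},C_{i-1})=0$, so $\Pi_i(C_{i-1})$ is true.

We denote the whole algorithm by LSA (look-ahead simplex algorithm).

## 4. The Number of Pivots

We first show that REFINE decreases the weight. We then bound the weight of the chain at the beginning of Step 3.

**Lemma 4.1.** Let $(X,Y)$ be a link and $W=X\cap Y$. The following hold, where parallelism and exposure refer to this link.

(i) There are at most $6k$ classes of parallel bounds.

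(ii) If $C\in\Gamma(W)$, every bound in $C-W$ is exposed at $\mu(C)$. In particular, $p\ge k\ge1$.

(iii) Let $X\preceq X'\preceq Y'\preceq Y$ in $\Gamma(W)$. Let $q$ be the number of bounds exposed at some point of $[\mu(X'),\mu(Y')]$, and let $u=|(X'\cap Y')-W|$. Then
$$\psi(X',Y')\le q+23k-24u.\tag{4.1}$$

*Proof:* (i) Bounds of bridges of $(V,H)$ are not variable. Delete the bridges and then the isolated vertices. A remaining component with $k'$ independent circuits is either a circuit or a subdivision of a multigraph of minimum degree at least three. Such a multigraph has at most $3k'-3$ edges.

Thus the arcs lying on circuits are partitioned into at most $3k$ paths and circuits, along each of which every circulation is constant up to the orientation of the arcs. The bounds on one such path or circuit fall into at most two classes.

(ii) Let $e\in C-W$. The circulation $g_e$ associated with $C$ is supported in $H$. It changes the slack of $e$ and of no other bound in $C$. Hence $e$ is variable, and every other bound parallel to $e$ lies outside $C$. By Lemma 3.1(i), those bounds have positive slack in $\varphi_C(\mu(C))$, while $e$ has slack zero.

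(iii) We have $H(X',Y')\subseteq H$. Suppose that $e$ is exposed at $z$ with respect to $(X',Y')$. Then $e$ is variable for $(X,Y)$. Moreover, every bound parallel to $e$ for $(X,Y)$ is variable and parallel to $e$ for $(X',Y')$. Evaluating (3.6) at $\varphi_{X'}(z)$, we see that $e$ is exposed at $z$ with respect to $(X,Y)$.

So every bound counted by $p(X',Y')$ is counted by $q$. The $u$ bounds of $(X'\cap Y')-W$ are also counted by $q$, by (ii), but they are not variable for $(X',Y')$. Therefore $p(X',Y')\le q-u$. Since $k(X',Y')=k-u$, (4.1) follows. □

The next lemma is the core of the proof.

**Lemma 4.2.** Let $(X,Y)$ be a link and $\Delta=\lfloor\Phi(X,Y)/M\rfloor$. There is no sequence $X\preceq C_0\prec\dots\prec C_{M-1}\preceq Y$ in $\Gamma(X\cap Y)$ such that
$$\Phi(C_j,C_i)\ge(i-j)\Delta\qquad(0\le j<i<M).\tag{4.2}$$

*Proof:* Suppose that such a sequence exists. Let $W=X\cap Y$, and let $Q$ be the set of the $p$ bounds exposed at some point of $[\mu(X),\mu(Y)]$. Write $\psi_{ij}$, $q_{ij}$ and $u_{ij}$ for the quantities of Lemma 4.1(iii) belonging to $C_i$ and $C_j$, taken in increasing order. Let $E$ denote the average over all $M^2$ ordered pairs $(i,j)$, including those with $i=j$.

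We first estimate $E\,q_{ij}$. Consider a parallel class with $\nu\ge1$ members in $Q$. By (3.6), the sets on which these members are exposed are disjoint open intervals. Choose $\nu-1$ points separating consecutive intervals.

The class contributes to $q_{ij}$ at most one plus the number of these points lying strictly between $\mu(C_i)$ and $\mu(C_j)$. A fixed point lies strictly between them for at most half of all ordered pairs. So the average contribution of the class is at most $(\nu+1)/2$. By Lemma 4.1(i),
$$E\,q_{ij}\le p/2+3k.\tag{4.3}$$

Next, let $\pi_e$ be the fraction of indices $i$ with $e\in C_i-W$. By Lemma 4.1(ii), $\pi_e=0$ outside $Q$. Also $\sum_e\pi_e=k$. The Cauchy–Schwarz inequality gives
$$E\,u_{ij}=\sum_{e\in Q}\pi_e^2\ge k^2/p.\tag{4.4}$$
Since $3p/8+24k^2/p\ge6k$, it follows from (4.1), (4.3) and (4.4) that
$$E\,\psi_{ij}\le\frac p2+26k-\frac{24k^2}{p}\le\frac78\,p+20k\le\frac78\,\psi.\tag{4.5}$$

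For a lower bound, put $\theta=1/11$ and $N=M-1$. By (4.2), $\psi_{ij}\ge(|i-j|\Delta)^\theta$. Comparing sums with integrals twice, we have
$$\sum_{i,j}|i-j|^\theta=2\sum_{r=1}^N\sum_{l=1}^r l^\theta\ge\frac{2N^{2+\theta}}{(1+\theta)(2+\theta)}=\frac{121}{138}\,N^{2+\theta}.$$
Since $\Phi\ge24^{11}\ge M^2$, we also have $N\Delta\ge(N/M)(\Phi-M)\ge(N/M)^2\Phi$. Hence
$$E\,\psi_{ij}\ge\frac{121}{138}\Big(\frac NM\Big)^2(N\Delta)^\theta\ge\frac{121}{138}\Big(\frac NM\Big)^3\psi\ge\frac{121}{138}\cdot\frac{1997}{2000}\,\psi>\frac78\,\psi.$$
This contradicts (4.5). □

**Lemma 4.3.** REFINE$(X,Y)$ makes fewer than $M$ searches. It returns a chain from $X$ to $Y$ of weight less than $\Phi(X,Y)$.

*Proof:* The members $C_0,C_1,\dots$ are strictly increasing. Since $\Pi_i(C_i)$ is false for each $i\ge1$, they satisfy the inequalities in (4.2). At the beginning of Step R1, exactly $i$ of them have been constructed. Lemma 4.2 therefore shows that $i<M$ throughout.

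By induction, $K_i$ has weight at most $i\Delta$. Indeed, weights are integers, so by (3.8) the chain formed in Step R2 has weight at most
$$j\Delta+\big((i-j)\Delta-1\big)+1=i\Delta.$$
Likewise, the chain returned in Step R1 has weight less than $i\Delta$, and $i\Delta<M\Delta\le\Phi(X,Y)$. □

Every link has $\psi\le26m$, so Lemma 4.3 already gives $O(m^{11})$ moves without Steps 1 and 2. Those two steps make the dependence on $m$ nearly linear.

**Lemma 4.4.** Let $(X,Y)$ be a link, and let $X\preceq C\preceq C'\preceq Y$ in $\Gamma(X\cap Y)$, where $C'=C$ or $C'=C^+$. Then
$$h(X,C)+h(C',Y)\le h(X,Y)+\kappa(X,Y)+3n.\tag{4.6}$$

*Proof:* Both $H(X,C)$ and $H(C',Y)$ are contained in $H(X,Y)$, so it suffices to bound their intersection. The trees of $X,C,C',Y$ together contain at most $3n$ arcs. Let $a\in H(X,Y)$ be an arc which is in none of these trees and is not counted by $\kappa(X,Y)$. We show that $a$ is not in the intersection.

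Suppose that one of the four structures contained the balancing bound of $a$ and another its capacity bound. Then Lemma 3.1(i) would give $\mu(X)<z^\alpha(a)<\mu(Y)$, which is excluded. So at most two bounds of $a$ occur in the four structures. One is in $X$ and the other is in $Y$, because $a\in H(X,Y)$.

A pivot from $C$ to $C'$ affects only arcs of their trees, and a switch affects only arcs counted by $\kappa(X,Y)$. Thus $C$ and $C'$ contain the same bound of $a$. This bound belongs to $X$ or to $Y$, so $a\notin H(X,C)$ or $a\notin H(C',Y)$. □

**Lemma 4.5.** Steps 1 and 2 make $O((1+\rho)m/n)$ searches and produce a chain of weight $O((1+\rho)mn^{10})$.

*Proof:* A split in Step 1 gives $\kappa(X,C)\le\kappa(X,Y)/2$ and
$$\kappa(C^+,Y)\le\kappa(X,Y)-\kappa(X,C^+)<\kappa(X,Y)/2.$$
Hence every link has $\kappa\le n$ after $\rho$ rounds. At that time there are at most $2^\rho\le2m/n$ links and fewer than $2^\rho$ moves.

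Before each round there are fewer than $m/n$ links, and their values of $\kappa$ sum to at most $m$. By (4.6), a round increases the sum of $h$ over all links by at most $4m$. This sum is therefore at most $(1+4\rho)m$ after Step 1.

Step 2 preserves $\kappa\le n$. Each of its splits gives $h(X,C)\le5n<h(X,C^+)$. Applying (4.6) with both middle members equal to $C^+$, we get
$$h(C^+,Y)\le h(X,Y)+4n-h(X,C^+)<h(X,Y)-n.$$
So Step 2 makes at most $(1+4\rho)m/n$ splits in all.

The resulting chain has $O((1+\rho)m/n)$ moves and links. Each link has $p\le3h\le15n$ and $k\le5n$, and hence $\Phi\le(130n)^{11}$. □

From Lemmas 4.3 and 4.5 we obtain our main result.

**Theorem 4.1.** From any strongly feasible basis structure, algorithm LSA reaches a terminal basis structure, and thus a maximum balanced flow, after
$$O\big(mn^{10}\log(2+m/n)\big)$$
pivots and switches. The whole algorithm, including the selection of the entering arcs, is deterministic and strongly polynomial.

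*Proof:* The chain always leads from $X_0$ to $X^*$, which is terminal by Lemma 3.3(iii). Its weight is a nonnegative integer, and it decreases in every iteration of Step 3 by Lemma 4.3. When no link remains, the weight equals the number of moves.

So both the number of iterations and the final number of moves are at most the weight in Lemma 4.5, where $1+\rho=O(\log(2+m/n))$. Optimality follows from Lemma 3.2.

Each iteration of Step 3 makes fewer than $M$ searches, and each test takes polynomially many operations. By Lemmas 3.4 and 4.5, the total number of arithmetic operations and comparisons is polynomial in $m$.

Finally, suppose that the data, including the coefficients of $\delta$, are rational. The coefficients of all affine functions used arise from the input by polynomially many additions and subtractions. Roots, midpoints and values at such points require only a bounded number of further operations per coefficient. Only basis structures and integers of polynomial magnitude are passed from one search to the next. Hence all numbers have polynomial encoding length. □

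## 5. The Balanced Flow Polytope

Let $\mathcal P$ be the polytope of all $(\varphi,z)$ satisfying (2.1)–(2.3) and $z\ge0$, without perturbation. We use the theorem of S. Borgwardt, J. A. De Loera and E. Finhold [1] that the polytope of feasible flows in a network with $n$ vertices, $m$ arcs, and fixed capacities and supplies has diameter at most $m+n-1$.

**Theorem 5.1.** From every vertex of $\mathcal P$ there is a path of $O(mn^{10}\log(2+m/n))$ edges to a maximum balanced flow, along which $z$ strictly increases. The diameter of $\mathcal P$ is also $O(mn^{10}\log(2+m/n))$.

*Proof:* Let $(\varphi^0,z^0)$ be a vertex with $z^0<z^*$. After traversing one improving edge if necessary, we may assume that $z^0>0$.

The arcs with no tight bound form a forest, since otherwise flow could be sent in both directions around a circuit. Extend this forest to a spanning tree $T$. Form $X_0$ by choosing a tight bound of every other arc, preferring the capacity bound to the balancing bound if both are tight.

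On the $i$-th arc of $T$ $(i=1,\dots,n-1)$, change the flow by $+\varepsilon^i$ if it is zero and by $-\varepsilon^i$ otherwise. Define $\delta$ so that the new flow satisfies (2.4) at $z^0$. The incidence matrix of $T$ without the row of $t$ is nonsingular, so the polynomials $\delta(v)$ are linearly independent.

All bounds of tree arcs now have positive slack at $z^0$. By the choice of $X_0$, the bounds of the other arcs remain satisfied along $\varphi_{X_0}$ for $z$ slightly larger than $z^0$. Thus $X_0$ is strongly feasible and $z^0\in I(X_0)$.

Apply Theorem 4.1. By Lemma 3.2, the resulting basis structures describe a continuous polygonal curve, parametrized by $z\ge z^0$, with at most one segment for each structure. Letting $\varepsilon\to0$ and discarding segments which shrink to points, we obtain such a curve in $\mathcal P$ from $(\varphi^0,z^0)$ to an optimal solution.

The segment belonging to a structure $X$ lies in the face of $\mathcal P$ on which $X$ is tight. This face has dimension at most one, so it is an edge. The curve starts at a vertex, strictly increases $z$ and ends at $z^*$; hence it traverses whole edges. This proves the first assertion.

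The face $z=z^*$ is an ordinary network flow polytope. Any two vertices of $\mathcal P$ can be joined to this face by the paths just constructed, and the ends of those paths can be joined within the face by at most $m+n-1$ edges. This proves the second assertion. □
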